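# On the Optimal Speedup of Federated Reinforcement Learning across Heterogeneous Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

When $K$ agents in different environments run federated Q-learning and synchronize often, they learn the Q-function of the *averaged* environment $K$ times faster than one learner would. No agent, however, operates in the averaged environment. We study how fast any algorithm can learn the shared policy, possibly history-dependent, with the best average return in the *actual* environments. Let $S$ be the number of states, $H$ the effective horizon and $\kappa$ the heterogeneity of the transition kernels. For $K$ polynomial in $S$, and after a burn-in that does not depend on $K$, we determine the minimax error in all parameters up to logarithmic factors. There is a threshold at $\kappa=1/(H\sqrt S)$. Below it, heterogeneity is free. Above it, the best possible speedup is $K^{\beta}$ along powers of $S$, where
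$$\beta=\frac{2\ln(1/(\kappa H))}{\ln S},$$
and the speedup disappears at $\kappa=1/H$. Neither unlimited communication nor adaptive sampling avoids this loss. The same exponent governs deployment in a new environment, where the optimal error decays as $K^{-\beta/2}$.

## 1 Introduction

A fleet of vehicles that trains in several regions needs a policy that works in whichever region it is next deployed. Federated reinforcement learning (FRL) lets the vehicles pool their experience. Its main theoretical promise is *linear speedup*: with $K$ agents, each agent needs $K$ times fewer samples. For identical environments this is well established (Khodadadian et al., 2022; Woo et al., 2023; Salgia & Chi, 2024).

Wang, Yang & Su (2025) asked how much of this promise survives heterogeneity. They analyzed synchronous federated Q-learning with $E$ local steps, and measured its distance to the optimal Q-function of the averaged kernel $\bar P=\frac1K\sum_kP^k$. They proved linear speedup when $K(E-1)$ is small, and a slowdown of order $E/T$ after $T$ iterations when $E>1$. In particular, heterogeneity costs nothing in their bound when $E=1$.

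That slowdown concerns one algorithm, and the target $\bar P$ is a surrogate: it describes a world in which the environment is redrawn at every step. In this paper the environment stays fixed during deployment, and all algorithms are allowed. The residual in the lower bound of Wang et al. (2025) consists of higher moments of the kernels across agents, such as $\frac1K\sum_k(P^k)^\ell$. For the surrogate, these moments are a nuisance. For the actual return they must be learned, and the cost of learning them determines the speedup.

**Contributions.** Each agent draws $T$ samples per state-action pair. Returns are normalized to $[0,1]$. Put $x=\min\{1,\kappa H\}$ and $u=\sqrt{H/(KT)}$, so that $u$ is the optimal rate for identical environments.

- For $T\ge H/x^2$ and $K$ polynomial in $S$, we prove that the minimax error is, up to logarithmic factors,
$$u+\max_{m\ge0}\;x^{m+1}\min\Big\{x,\;u\sqrt{S\min\{S^m,K\}}\Big\}$$
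(Theorems 1 and 2). The second term remains necessary under adaptive sampling.
- The homogeneous rate is therefore attainable when $\kappa\le1/(H\sqrt S)$. Between $1/(H\sqrt S)$ and $1/H$, the speedup exponent takes every value between 1 and 0 (Corollary 1). For example, $\kappa H=S^{-1/4}$ gives speedup $\sqrt K$.
- When the agents are drawn from a population and the policy is deployed in a fresh draw, the minimax error is $\max_m x^{m+1}\min\{1,\sqrt{S^m/K}\}$, up to logarithmic factors (Theorem 3). Local samples beyond $H/x^2$ do not improve this rate.

## 2 Related Work

**Federated Reinforcement Learning.** Jin et al. (2022) formulated the average-return objective and introduced $\bar P$ as an "imaginary environment". They bounded the difference between the two objectives to first order in the heterogeneity. Labbi et al. (2026) proved convergence of federated policy gradient up to a heterogeneity floor. They also showed that optimal shared policies can be non-stationary, which is one reason we compete with all policies. Wang et al. (2026) study the different goal of personalization under a shared representation.

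**Latent MDPs and Bayesian RL.** Our objective is the value of a latent, or multi-model, MDP. Planning in such models is PSPACE-hard (Steimle et al., 2021). Kwon et al. (2021) and Zhou et al. (2023) gave regret bounds when the environment's identity is revealed after each episode. They allow arbitrary environments, and the bounds of Zhou et al. leave a gap of up to $\sqrt S$. Tamar et al. (2022) and Rimon et al. (2022) gave upper bounds on the number of training environments needed to generalize to a new one.

| Work | Target | Role of $\kappa$ | Lower bound |
|---|---|---|---|
| Jin et al. (2022); Labbi et al. (2026) | actual return | error floor | no minimax rate |
| Wang et al. (2025) | averaged MDP | drift when $E>1$ | one algorithm |
| Zhou et al. (2023) | actual return | unrestricted | all algorithms, $\sqrt S$ gap |
| This paper | actual return | sets the speedup exponent | all algorithms, matching |

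**Technical comparisons.** Our upper bound uses potential-based shaping (Ng et al., 1999) and medians of means (Nemirovsky & Yudin, 1983). Kwon et al. (2023) used higher moments to learn reward-mixing MDPs. Lemma 1 extends the total variance argument of Azar et al. (2013) to $\ell_1$-valued functions, through uniform convexity in the manner of Pisier (1975). The main new tool is Lemma 2. It converts entrywise errors in moment tensors into a value error for all history-dependent policies at once, with no union bound over policies.

In the lower bound, a prefix of the trajectory encodes the environment, as in Zhou et al. (2023). Here each symbol of the prefix costs a factor $x$ in value and multiplies the number of unknowns by $S$. This trade-off produces the exponent $\beta$. The adaptive lower bound uses the moment-matching priors of Lepski et al. (1999) and Cai & Low (2011).

## 3 Preliminary on History-Dependent Policies

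**Markov decision process.** There are $S$ states and $A\ge2$ actions. The discount factor is $\gamma\in[\frac12,1)$, and $H=1/(1-\gamma)$. The reward $R\in[0,1]^{SA}$ and the initial distribution $\rho$ are known. We write $y=(s,a)$, $z=(y,s')$ and $P(z)=P(s'\mid y)$. We use the normalized reward $r=(1-\gamma)R$, so errors should be multiplied by $H$ to recover the usual scale. The letters $c,C$ and the symbol $\lesssim$ refer to positive numerical constants.

**Policies and values.** Policies may be randomized and history-dependent. A deterministic policy $\pi$ maps each finite state sequence $h$, called a history, to an action. Let $s_h$ be the last state of $h$, and let $y_h=(s_h,\pi(h))$. Through these, functions of $s$ or $y$ are also functions of $h$. The value of continuing from $h$ under the kernel $P$ is $V_P^\pi(h)\in[0,1]$. We write $F(\rho)=\sum_s\rho(s)F(s)$.

**Operators.** Fix a deterministic $\pi$ and a *reference kernel* $P_0$. For bounded functions of histories, define
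$$\mathsf PF(h)=\sum_{s'}P_0(s'\mid y_h)F(hs'),\qquad G=\sum_{t\ge0}\gamma^t\mathsf P^t,\qquad \|F\|_G=\sup_h\,(G|F|)(h).$$
Since $G$ is positive and $G\mathbf 1=H$,
$$\|F\|_\infty\le\|F\|_G\le H\|F\|_\infty,\qquad \|GF\|_\infty\le\|F\|_G,\qquad \|F\|_G^2\le H\|F^2\|_G. \tag{1}$$
For $z=(y,s')$, define
$$\mathsf E_zF(h)=\gamma\,\mathbf 1\{y_h=y\}\big(F(hs')-\mathsf PF(h)\big).$$
For $Z=(z_1,\dots,z_m)$ and any pair $y$, set $\varphi_{Z,y}=\mathsf E_{z_1}G\cdots\mathsf E_{z_m}G\,\mathbf 1_y$. When $m=0$, this is the indicator $\mathbf 1_y$.

Let $V_0$ be the optimal value function of $P_0$. For any kernel $P$, put
$$\operatorname{gap}(y)=V_0(s)-r(y)-\gamma P_0V_0(y)\ge0,\qquad g_P=\gamma(P-P_0)V_0-\operatorname{gap}.$$
Then $V_0=G(r+\operatorname{gap})$ and $V_0-V_{P_0}^\pi=G\operatorname{gap}$. Let $\Pi(P_0,\eta)$ be the set of deterministic policies that are $\eta$-optimal for $P_0$ after every history. Equivalently, these are the policies with $\|\operatorname{gap}\|_G\le\eta$.

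## 4 Federated Learning of a Shared Policy

There are $K\ge2$ agents, with kernels $P^1,\dots,P^K$ satisfying
$$\max_{k,k',y}\|P^k(\cdot\mid y)-P^{k'}(\cdot\mid y)\|_1\le\kappa \tag{2}$$
for a known $\kappa\in(0,2]$. Sampling is synchronous, as in Wang et al. (2025): agent $k$ draws $T$ independent next states from $P^k(\cdot\mid y)$ for every $y$. The objective and the minimax risk are
$$J(\pi)=\frac1K\sum_kV^\pi_{P^k}(\rho),\qquad \mathcal R=\inf_{\hat\pi}\ \sup_{R,\rho,(P^k)}\ \mathbb E\Big[\sup_\pi J(\pi)-J(\hat\pi)\Big].$$
The estimator $\hat\pi$ may use all samples and knows which agent drew each one. The deployed policy is not told $k$.

Let $d\ge1$ be the least integer with $S^d\ge K$. We assume $S\ge32d$ throughout, and write
$$x=\min\{1,\kappa H\},\qquad u=\sqrt{\frac H{KT}},\qquad v=\sqrt{\frac HT},\qquad L=\ln(SAKT).$$

The algorithm below estimates the moment tensors
$$U_m(Z,y)=\frac1K\sum_k g_{P^k}(y)\prod_{i=1}^m(P^k-P_0)(z_i).$$
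It uses two rounds, and the server needs only averages over agents.

> **Algorithm 1: Federated Moment Averaging.**
> *Inputs:* order $m_*$, odd number of repetitions $N$, radius $\eta$.
>
> 1. The server averages the agents' empirical kernels, built from their first $\lfloor T/2\rfloor$ samples. It broadcasts the result $P_0$, together with $V_0$.
> 2. Each agent splits its remaining samples into $N(m_*+1)$ batches of size $T'=\lfloor T/(2N(m_*+1))\rfloor$.
> 3. For each repetition, agent $k$ forms empirical kernels $\hat P^{k,0},\dots,\hat P^{k,m_*}$ from fresh batches. For every $m\le m_*$ it reports the tensor $g_{\hat P^{k,0}}(y)\prod_{i=1}^m(\hat P^{k,i}-P_0)(z_i)$.
> 4. The server averages over agents and takes entrywise medians over repetitions, obtaining $\hat U_m$.
> 5. It returns a policy in $\Pi(P_0,\eta)$ that maximizes, to within $u$,
> $$\hat J(\pi)=V_0(\rho)+\sum_{m\le m_*}\sum_{|Z|=m,\,y}\hat U_m(Z,y)\,(G\varphi_{Z,y})(\rho).$$

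## 5 Main Results

### 5.1 Main Convergence Results

We begin with a law of total variance for vector-valued rewards. The dimension enters only through its logarithm.

**Lemma 1 (Total variance in $\ell_1$).** *Let $F$ be a bounded $\mathbb R^D$-valued function of histories. Put $W=GF$, $Q=\big\|\,\|F\|_1\big\|_G$, and*
$$\sigma^2(h)=\gamma\sum_{s'}P_0(s'\mid y_h)\,\|W(hs')-\mathsf PW(h)\|_1^2 .$$
*Then $\|\sigma^2\|_G\le2e^2\ln(3D)\,Q^2$.*

Heterogeneity accumulates linearly along a trajectory, whereas sampling noise accumulates like a square root. The next definition keeps the two apart. Let $\omega$ range over a probability space of environments, and let $p\in\{1,2\}$. A function $a_\omega(z)\ge0$ has *$p$-size at most $\lambda$* if there are $\alpha_\omega(z)\ge0$ and a constant $w\ge0$ such that
$$a_\omega(z)\le\alpha_\omega(z)+w\sqrt{P_0(z)},\qquad HS^{1-1/p}\sup_{\omega,y}\|\alpha_\omega(y,\cdot)\|_{\ell_p}+w\sqrt{HS}\le\lambda .$$
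Sizes are subadditive. Below, $\|\cdot\|_{L^p}$ is taken over $\omega$.

**Lemma 2 (Error propagation).** *Let $a^1,\dots,a^m$ have $p$-sizes at most $\lambda_1,\dots,\lambda_m$, and let $f(y)\ge0$. Put $\Lambda=4\sqrt{\ln(3(S^2A)^m)}$. For every deterministic policy,*
$$\Big\|\sum_{|Z|=m,\,y}\big\|a^1(z_1)\cdots a^m(z_m)\big\|_{L^p}\,f(y)\,|\varphi_{Z,y}|\Big\|_G\le\Lambda^m\lambda_1\cdots\lambda_m\,\|f\|_G .$$

**Lemma 3 (Value expansion).** *Suppose $|P-P_0|$ has 1-size at most $\lambda$. Then $\|V_P^\pi-V_{P_0}^\pi\|_\infty\le10\lambda$ for every deterministic $\pi$. If $\lambda\le\frac1{10}$, then*
$$V_P^\pi=V_0+\sum_{m\ge0}\ \sum_{|Z|=m,\,y}g_P(y)\prod_{i=1}^m(P-P_0)(z_i)\;G\varphi_{Z,y},$$
*and the term of order $m$ has sup norm at most $(5\lambda)^m\|g_P\|_G$.*

**Lemma 4 (Localization).** *Let $\mu$ be a distribution on kernels. Suppose $\|V_P^\pi-V_{P_0}^\pi\|_\infty\le\eta/2$ for all $P$ in its support and all deterministic $\pi$. Then some member of $\Pi(P_0,\eta)$ maximizes $\mathbb E_{P\sim\mu}V_P^\pi(\rho)$ over all policies.*

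Define
$$\psi_m=x^{m+1}\min\Big\{x,\ u\sqrt{S\min\{S^m,K\}}\Big\},\qquad \psi=u+\max_{0\le m\le d}\psi_m .$$

**Theorem 1 (Convergence).** *If $T\ge H/x^2$, then $\mathcal R\le L^{Cd}\,\psi$.*

Algorithm 1 attains this bound, except in two boundary regimes where simpler estimators suffice.

**Remark 1 (Reading the rate).** A deployed policy sees $m$ transitions that are peculiar to its environment with probability about $x^m$. These transitions can sort the agents into $\min\{S^m,K\}$ groups. The best policy may treat each group differently, so samples can be pooled only within a group. The term $\psi_m$ is the loss incurred on such trajectories.

### 5.2 On the Fundamental Limit of Speedup in Heterogeneous Environments

**Theorem 2 (Lower bound).**

*(a) If $T\ge H$, then $\mathcal R\ge c^d\,\psi$.*

*(b) Suppose also that $H\ge\log_2S$ and $S\ge C\ln^3(SA)$. Every learner that makes at most $KSAT$ adaptively chosen queries $(k,s,a)$ has worst-case expected error at least $c^d\max_{m\le d}\psi_m/\ln S$.*

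Part (b) covers asynchronous and online sampling, since each observed transition is one query.

**Proof Sketch.** Each environment first reveals a code of $m$ symbols, at a cost of a factor of order $x$ per symbol. It then draws one of about $S$ outcomes, with small biases specific to that code. The policy must know the signs of these biases to choose a final action, whose effect on the value is of order $x$. There are about $S\min\{S^m,K\}$ biases to estimate, and Assouad's method gives $\psi_m$. For (b), we hide each code's useful row among about $SA$ decoys whose biases have the same low-order moments. Appendix F gives the full proof.

For fixed $d$, Theorems 1 and 2 match up to powers of $L$, which we denote by $\tilde\Theta$. For growing $d$, they match up to a factor $(SK)^{O(\ln L/\ln S)}$. Put
$$\beta=\min\Big\{1,\ \frac{2\ln(1/x)}{\ln S}\Big\}.$$

**Corollary 1 (Threshold and speedup exponent).** *Fix $d$.*

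- *If $\kappa\le1/(H\sqrt S)$ and $T\ge HS$, then $\mathcal R=\tilde\Theta\big(\sqrt{H/(KT)}\big)$.*
- *If $\kappa\ge1/(H\sqrt S)$, $K=S^d$ and $T\ge HS^{1+\beta}$, then*
$$\mathcal R=\tilde\Theta\Bigg(\sqrt{\frac{H\,S^{1-\beta}}{K^{\beta}\,T}}\Bigg).$$

*Proof.* The risk is nondecreasing in $\kappa$, and $\psi\le2u$ at $x=S^{-1/2}$. This gives the first claim. In the second, $x=S^{-\beta/2}$ and $u\sqrt{SK}\le x$. Hence $\psi_m=uS^{(1-\beta)(m+1)/2}$, which is largest at $m=d$. ∎

In the second regime, a small error $\epsilon$ on the usual scale therefore costs each agent
$$\tilde\Theta\Big(\frac{S^{2-\beta}AH^3}{K^\beta\epsilon^2}\Big)$$
samples.

**Remark 2 (When the averaged environment is the right target).** If $H/x^2\le T<HS/(Kx^2)$, the proof of Theorem 1 shows that solving the averaged MDP is minimax optimal up to logarithms. This supports the target of Wang et al. (2025) when data are scarce. With more data that target becomes inadequate: every rule that depends only on $\bar P$ has worst-case error at least $cx^2$ (Appendix F).

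### 5.3 Deployment in a New Environment

Now let $P^1,\dots,P^K$ be drawn independently from an unknown distribution $\mu$ whose support satisfies (2). Define $\mathcal R_{\rm new}$ like $\mathcal R$, with $J$ replaced by $J_\mu(\pi)=\mathbb E_{P\sim\mu}V_P^\pi(\rho)$. Put
$$\psi_{\rm new}=\max_{m\ge0}\,x^{m+1}\min\big\{1,\sqrt{S^m/K}\big\}.$$

**Theorem 3 (New environments).** *Let $T\ge H/x^2$. The case $T=\infty$, in which the training kernels are known exactly, is allowed. With $L$ evaluated at $T=\lceil H/x^2\rceil$,*
$$c^d\,\psi_{\rm new}\le\mathcal R_{\rm new}\le L^{Cd}\,\psi_{\rm new}.$$

If $\beta=1$ or $K=S^d$, then $\psi_{\rm new}=xK^{-\beta/2}$. For $\beta<1$ and $K=S^{d-1+t}$ with $0<t\le1$, we have $\psi_{\rm new}=x^dS^{-\min\{\beta,t\}/2}$. As agents are added, the rate thus alternates between $K^{-1/2}$ decay and plateaus.

### 5.4 Discussion on the Scope of the Results

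The results are statistical. Algorithm 1 sends large tensors, and we make no claim about its computational cost. We have not determined the rate for $T<H\min\{S,x^{-2}\}$. Finally, the benchmark is the best of all policies. Against a stationary benchmark, only the lower bounds $u$ and $\psi_0$ carry over from our proof.

# Appendices

## A Proof of Lemma 1

Let $q=1+1/\ln(3D)\in(1,2)$, so that $\|\cdot\|_q\le\|\cdot\|_1\le e\|\cdot\|_q$ on $\mathbb R^D$. The function $\frac12\|\cdot\|_q^2$ is $(q-1)$-strongly convex with respect to $\|\cdot\|_q$ (Ball et al., 1994). Hence every bounded random vector $X$ satisfies
$$(q-1)\,\mathbb E\|X-\mathbb EX\|_q^2\le\mathbb E\|X\|_q^2-\|\mathbb EX\|_q^2 .$$

Put $Y=\|W\|_q^2$. We have $W=F+\gamma\mathsf PW$, and both $\|W\|_q$ and $\|\gamma\mathsf PW\|_q$ are at most $Q$. Therefore
$$Y-\gamma\|\mathsf PW\|_q^2\le\|W\|_q^2-\|\gamma\mathsf PW\|_q^2\le2Q\|F\|_1 .$$
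Combining the two displays gives, at every history,
$$(q-1)e^{-2}\sigma^2\le\gamma\mathsf PY-\gamma\|\mathsf PW\|_q^2\le(\gamma\mathsf P-I)Y+2Q\|F\|_1 .$$
Apply $G$, and use $G(\gamma\mathsf P-I)Y=-Y\le0$. ∎

## B Proof of Lemma 2

We add the factors one at a time, starting from $a^m$. For a suffix $Z=(z_{i+1},\dots,z_m)$, write $a(Z)=a^{i+1}(z_{i+1})\cdots a^m(z_m)$. For a bounded weight $b_\omega\ge0$, let $F^b$ be the vector-valued function with coordinates
$$F^b_{Z,y}=\|b\,a(Z)\|_{L^p}\,f(y)\,\varphi_{Z,y}.$$
The induction hypothesis is that, for some $Q$,
$$\big\|\,\|F^b\|_1\big\|_G\le Q\|b\|_{L^p}\quad\text{for every }b. \tag{3}$$
For the empty suffix, (3) holds with $Q=\|f\|_G$. We show that prepending $a^i\le\alpha+w\sqrt{P_0}$ multiplies $Q$ by at most $\Lambda\lambda_i$. Taking $b=1$ at the end proves the lemma.

Put $W^b=GF^b$. By (3), $\|W^b(h)\|_1\le Q\|b\|_{L^p}$ for all $h$. Recall that $\varphi_{zZ,y}=\mathsf E_zG\varphi_{Z,y}$, so at a history $h$ only the indices $z=(y_h,s')$ contribute. Write $b_{s'}=b\,\alpha(y_h,s')$. By the triangle inequality in $L^p$, the $\ell_1$ norm of the new vector at $h$ is at most
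$$\gamma\sum_{s'}\big\|W^{b_{s'}}(hs')-\mathsf PW^{b_{s'}}(h)\big\|_1+\gamma w\sum_{s'}\sqrt{P_0(s'\mid y_h)}\,\big\|W^b(hs')-\mathsf PW^b(h)\big\|_1 . \tag{4}$$

By Hölder's inequality in $s'$, the first sum is at most
$$2Q\sum_{s'}\|b_{s'}\|_{L^p}\le2Q\,S^{1-1/p}\sup_{\omega,y}\|\alpha_\omega(y,\cdot)\|_{\ell_p}\,\|b\|_{L^p}.$$
Its $G$-norm is at most $H$ times this quantity.

By Cauchy–Schwarz, the second sum is at most $w\sqrt S\,\sigma(h)$, with $\sigma$ defined from $W^b$ as in Lemma 1. The dimension of $W^b$ is at most $(S^2A)^m$. By (1) and Lemma 1, the $G$-norm of the second sum is at most $w\sqrt{HS}\,\Lambda Q\|b\|_{L^p}$.

Since $\Lambda\ge2$, the two bounds add up to at most $\Lambda\lambda_iQ\|b\|_{L^p}$. ∎

## C Proof of Lemma 3

Let $\mathsf D=\sum_z(P-P_0)(z)\mathsf E_z$. The rows of $P-P_0$ sum to zero, so
$$\mathsf DF(h)=\gamma\sum_{s'}(P-P_0)(s'\mid y_h)F(hs').$$
Thus $G_P=(I-\gamma\mathsf P-\mathsf D)^{-1}$ is the resolvent under $P$. It satisfies
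$$V_P^\pi=G_Pr=V_0+G_Pg_P,\qquad G_P=G+G_P\mathsf DG .$$

For a scalar function $F$, bound $|\mathsf DGF|$ as in (4), with $W=GF$ and dimension one. This gives $\|\mathsf DGF\|_G\le5\lambda\|F\|_G$. If $\lambda\le\frac1{10}$, the remainder $G_P(\mathsf DG)^mF$ therefore tends to zero uniformly, and
$$G_PF=\sum_{m\ge0}G(\mathsf DG)^mF,\qquad\|G(\mathsf DG)^mF\|_\infty\le(5\lambda)^m\|F\|_G .$$
Taking $F=g_P$ and expanding $\mathsf D$ gives the stated series. Taking $F=r$, for which $\|r\|_G\le1$, gives the bound $10\lambda$. That bound is trivial when $\lambda>\frac1{10}$. ∎

## D Proof of Lemma 4

Attach a belief to each state-action history. Start from $\mu$ and apply Bayes' rule, leaving the belief unchanged after a transition of predictive probability zero. With the predictive transition probabilities, these histories form a discounted MDP with countably many states and finitely many actions. The value of a policy in this MDP is the belief average of its values under the kernels $P$.

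By dynamic programming, some deterministic $\pi^*$ is optimal from every history. Let $\mu_h$ be the belief at $h$ under $\pi^*$, and let $\pi_0$ be a stationary optimal policy for $P_0$. Then
$$V_{P_0}^{\pi^*}(h)+\frac\eta2\ \ge\ \mathbb E_{\mu_h}V_P^{\pi^*}(h)\ \ge\ \mathbb E_{\mu_h}V_P^{\pi_0}(h)\ \ge\ V_0(s_h)-\frac\eta2 .$$
Hence $\pi^*\in\Pi(P_0,\eta)$. ∎

## E Proof of Theorem 1

The hypothesis says that $v\le x$. Put $B=C_0L^3$, where the numerical constant $C_0$ is chosen last. Errors lie in $[0,1]$, so events of probability $O(u)$ may be ignored.

We use one consequence of Bernstein's inequality. If $\hat p$ is an average of $n$ independent indicators and $p=\mathbb E\hat p$, then
$$\big|\sqrt{\hat p}-\sqrt p\big|\le3\sqrt{t/n}\quad\text{with probability at least }1-2e^{-t}. \tag{5}$$

### Case 1: $x>1/(2B)$

Return an optimal policy for the agents' empirical kernels $\hat P^k$. By (5) and a union bound, $|\hat P^k-P^k|\le2\tau\sqrt{P^k}+\tau^2$ entrywise, with $\tau\lesssim\sqrt{L/T}$. Lemma 3 with reference $P^k$ shows that all values are estimated to within $C\sqrt L\min\{1,v\sqrt S\}$. This suffices, because
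$$\psi_d=x^{d+1}\min\{x,v\sqrt S\}\ge(2B)^{-d-2}\min\{1,v\sqrt S\}.$$

In the remaining cases, $x=\kappa H\le1/(2B)$ and $T\ge4B^2$.

### Case 2: $u\sqrt S>x$

Here $\psi\ge u+x^2$. Take $\bar P$ as the reference kernel. The resolvent identity of Appendix C gives
$$V_{P^k}^\pi=Gr+G\mathsf D_kGr+G_{P^k}\mathsf D_kG\mathsf D_kGr .$$
The middle term averages to zero over $k$, and the last has sup norm at most $(\kappa H)^2$. Hence $|J(\pi)-V_{\bar P}^\pi(\rho)|\le x^2$ for every deterministic $\pi$.

We simulate $\lfloor KT/4\rfloor$ independent samples from each row of $\bar P$. For each one, pick a uniformly random agent and take its next unused sample. Some agent runs out with probability at most $KSAe^{-T/4}\le u$.

We now apply Theorem 1 of Li et al. (2024). In our normalization it states that, for $\epsilon\in(0,1]$, a total of $CH\epsilon^{-2}\ln(SAH/(\epsilon\delta))$ samples per pair yields a deterministic stationary policy that is $\epsilon$-optimal from every state, with probability $1-\delta$. Take $\delta=u$ and $\epsilon=C\sqrt L\,u$. The error in $J$ is at most $\epsilon+2x^2\lesssim\sqrt L\,\psi$.

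### Case 3: $u\sqrt S\le x$

Run Algorithm 1 with an odd $N$ of order $L^2$ and with $\eta=20\lambda_0$, where
$$\tau=C\sqrt{L/(KT)},\qquad\lambda_0=x+3\tau\sqrt{HS}\lesssim\sqrt L\,x .$$
Choose the order as follows.

- If $v\sqrt S>x$, let $m_*\le d$ be the least $m$ with $u\sqrt{S\min\{S^m,K\}}>x$.
- If $v\sqrt S\le x$, let $m_*=\lceil\log_2(1/u)\rceil$.

In both cases $m_*\le L$, so $T'\ge cT/L^3$. For large $C_0$ we also have $\tau\sqrt{HS}\le1$ and $\lambda_0\le\frac1{10}$.

**The reference kernel.** By (5), we may assume that $|\sqrt{P_0}-\sqrt{\bar P}|\le\tau$ entrywise. Condition on such a $P_0$. Put $\Delta_k=P^k-P_0$ and $\xi_k=\sqrt{P^k/T'}$. Then, entrywise,
$$|\Delta_k|\le|P^k-\bar P|+\tau^2+2\tau\sqrt{P_0},\qquad \xi_k\le\frac{\sqrt{|P^k-\bar P|}+\tau+\sqrt{P_0}}{\sqrt{T'}} .$$
Let $\omega=k$ be uniform on the agents. For $p\in\{1,2\}$, it follows that $|\Delta|$ has $p$-size at most $\lambda_0S^{1-1/p}$. Likewise, $\xi$ has $p$-size at most
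$$\sqrt{HS/T'}\,\big(\sqrt{\kappa H}+\tau\sqrt{HS}+1\big)\lesssim L^{3/2}v\sqrt S .$$
Since $v\le x$, the sum $a=|\Delta|+\xi$ has 2-size $\lesssim L^{3/2}x\sqrt S$. If $v\sqrt S\le x$, it also has 1-size $\lesssim L^{3/2}x$.

By Lemmas 3 and 4, $\Pi(P_0,\eta)$ contains a maximizer of $J$. It therefore suffices to bound $|\hat J-J|$ uniformly on this class. Fix any $\pi$ in it.

**The last factor.** Let $\sigma_0^2(y)=\gamma\operatorname{Var}_{P_0(\cdot\mid y)}V_0$. Since $V_0=G(r+\operatorname{gap})\le1$, Lemma 1 gives $\|\sigma_0^2\|_G\lesssim1$. Centering $V_0$ at its $P_0$-mean, we obtain
$$|g_{P^k}|\le f:=\operatorname{gap}+\kappa+S\tau^2+2\tau\sqrt S\,\sigma_0,$$
$$\operatorname{Var}\big(g_{\hat P^{k,0}}\big)\le f_1^2:=\frac{2\sigma_0^2+2S\tau^2+\kappa}{T'} .$$
The second line uses $P^k\le2P_0+2\tau^2+|P^k-\bar P|$. By (1) and $\|\operatorname{gap}\|_G\le\eta$,
$$\|f\|_G\lesssim\sqrt L\,x,\qquad\|f_1\|_G\lesssim L^{3/2}v .$$

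**Truncation error.** By Lemma 3, the orders $m>m_*$ contribute to $J(\pi)$ at most
$$\sum_{m>m_*}(5\lambda_0)^m\|f\|_G\le(Bx)^{m_*+2}. \tag{6}$$

**Estimation error.** Each repetition is unbiased for $U_m$. Independent random variables satisfy
$$\operatorname{Var}\Big(\prod_iX_i\Big)\le\sum_i\operatorname{Var}(X_i)\prod_{l\ne i}\mathbb EX_l^2 .$$
The agents are independent, so entry $(Z,y)$ of one repetition has standard deviation at most
$$\frac1{\sqrt K}\Bigg[(f+f_1)(y)\sum_{i=1}^m\Big\|\xi(z_i)\prod_{l\ne i}a(z_l)\Big\|_{L^2}+f_1(y)\Big\|\prod_{l=1}^ma(z_l)\Big\|_{L^2}\Bigg]. \tag{7}$$
By Chebyshev's and Hoeffding's inequalities, the median errs by more than twice (7) with probability at most $e^{-N/8}$. There are $e^{O(L^2)}$ entries. For a large enough constant in $N$, all entries are thus within twice (7) with probability $1-u$. This event does not depend on $\pi$.

Let $\mathcal E_m$ be the resulting error in the order-$m$ term of $\hat J(\pi)$. Apply Lemma 2 to each of the $m+1$ summands of (7), with $p=2$ and $\Lambda\lesssim L$. This gives
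$$\mathcal E_m\le B^{m+1}\,u\,(x\sqrt S)^m . \tag{8}$$
On $K$ equally likely points, $K^{-1/2}\|\cdot\|_{L^2}\le\|\cdot\|_{L^1}$. Lemma 2 with $p=1$ therefore also gives
$$\mathcal E_m\le B^{m+1}\,v\sqrt S\,x^m\qquad\text{if }v\sqrt S\le x. \tag{9}$$

**Combining the bounds.** In both subcases, $\mathcal E_0\le Bu$.

Suppose $v\sqrt S>x$. Then (6) equals $B^{m_*+2}\psi_{m_*}$. For $1\le m\le m_*$, minimality of $m_*$ implies $S^{m-1}<K$ and $\psi_{m-1}=u(x\sqrt S)^m$. So (8) gives $\mathcal E_m\le B^{m+1}\psi$.

Suppose $v\sqrt S\le x$. Then (6) is at most $u$. For $1\le m\le d$ we again have $\psi_{m-1}=u(x\sqrt S)^m$, so (8) gives $\mathcal E_m\le B^{m+1}\psi$. By (9) and $Bx\le\frac12$,
$$\sum_{m>d}\mathcal E_m\le2B^{d+2}v\sqrt S\,x^{d+1}=2B^{d+2}\psi_d .$$

In both subcases, $|\hat J-J|\lesssim B^{d+2}\psi$ on $\Pi(P_0,\eta)$. ∎

## F Proof of Theorem 2

**Hard instances.** Fix $0\le m\le d$, and let $n=\lfloor S/8\rfloor\ge\max\{4d,S/16\}$. The states are:

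- a start state, $n$ inner labels and $n$ final labels;
- an entry state, and $2n$ decision states $(i,o)\in[n]\times\{\pm1\}$;
- two test states $w_{\pm1}$, a goal and a sink.

Any remaining states are copies of the sink. The goal and the sink are absorbing. The reward $R$ is 1 at the goal and 0 elsewhere. Two of the actions are named $\pm1$.

A *code* is a sequence of $m-1$ distinct inner labels followed by a final label. There are at least $M_0=\lceil n/2\rceil^m\ge(S/32)^m$ codes. The process begins at the start state. If $m=0$, there is a single empty code, and the process begins at the entry state instead.

An environment is specified by a code, a sign $\chi\in\{-1,0,1\}$ and a vector $\theta\in[-x/2,x/2]^n$. Under action $+1$ it moves as follows.

1. At the start state and at each inner label of its code, it advances to the next label with probability $x/(2H)$, and otherwise stays. At other inner labels it stays. Every final label leads to the entry state.
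2. At the entry state it stays with probability $\gamma$. It moves to $(i,o)$ with probability $(1+\chi o\theta_i)/(2nH)$.
3. At $w_a$ it stays with probability $\gamma$. It moves to the goal with probability $(1+\chi ax/2)/(2H)$, and otherwise to the sink.

At a decision state, action $a\in\{\pm1\}$ leads to $w_a$. All unspecified actions lead to the sink. Corresponding rows of any two such environments differ by at most $x/H\le\kappa$ in $\ell_1$.

**Values.** In an environment with code $j$, a path to the goal is determined by its waiting times and by $(i,o,a)$. The waiting times carry a discounted weight that does not depend on $\chi,\theta,i,o,a$. Summing over them gives, for every policy,
$$V^\pi(\rho)=\frac\Gamma{4n}\sum_{i,o,a}p_j(a\mid i,o)\,(1+\chi o\theta_i)(1+\chi ax/2). \tag{10}$$
Here $\Gamma$ is the total weight of the waiting times. The number $p_j(a\mid i,o)$ is the probability that $\pi$ plays the required actions, averaged with these weights. It depends only on $\pi$ and the code, and $\sum_ap_j(a\mid i,o)\le1$.

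Each label step contributes a factor $\gamma x/(2+\gamma x)\ge x/5$ to $\Gamma$. The entry and test states each contribute $\gamma/(1+\gamma)\ge1/3$. There are at most two deterministic steps. Hence $\Gamma\ge(x/5)^m/36$.

### Part (a)

Take $M=\min\{M_0,\lfloor K/2\rfloor\}$ codes. Assign code $j$ and a vector $\theta_j$ to $\lfloor K/(2M)\rfloor$ agents of each sign $\pm1$. This uses at least half of the agents. The others receive code 1 and sign 0.

Put $\bar a_{j,i}=\frac12\sum_{o,a}oa\,p_j(a\mid i,o)\in[-1,1]$. By (10), the average value in group $j$ is at most
$$\frac\Gamma2\Big(1+\frac x{2n}\sum_i\theta_{j,i}\,\bar a_{j,i}\Big).$$
Consider the policy that reads the code, plays $o\operatorname{sign}(\theta_{j,i})$ at $(i,o)$, and plays $+1$ elsewhere. It attains this bound with $\bar a_{j,i}=\operatorname{sign}(\theta_{j,i})$. It is also optimal for the agents of sign 0. Therefore
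$$\sup J-J(\pi)\ge\frac{\Gamma x}8\cdot\frac1{Mn}\sum_{j,i}\big(|\theta_{j,i}|-\theta_{j,i}\bar a_{j,i}\big). \tag{11}$$

Draw the $\theta_{j,i}$ independently and uniformly from $\{\pm\vartheta\}$, where $\vartheta=\min\{x/2,\ u\sqrt{nM}/3\}$. We use the squared Hellinger distance $\sum(\sqrt p-\sqrt q)^2$. It is subadditive over independent samples, and it bounds the square of the total variation distance.

Flipping one $\theta_{j,i}$ affects at most $KT/M$ samples, each by at most $2\vartheta^2/(nH)$. The total is at most $2/9$, so the total variation distance is at most $1/2$. Hence $\mathbb E[\theta_{j,i}\bar a_{j,i}]\le\vartheta/2$ for every estimator. By (11), the expected error is at least $\Gamma x\vartheta/16\ge c^d\psi_m$.

The kernel $\bar P$ does not depend on $\theta$. For a rule that sees only $\bar P$, we may therefore take $m=0$ and $\vartheta=x/2$. This proves the last claim of Remark 2.

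For the term $u$, take $m=0$ and $\theta=0$. Give all agents the same uniformly random sign $\chi\in\{\pm1\}$, and replace $x/2$ by $u/4$ in the test states. The environments are then identical. The two laws of the data are at squared Hellinger distance at most $2KT\cdot2(u/4)^2/H=1/4$. By (10), the expected error is at least $\Gamma u/16$. ∎

### Part (b)

Keep the groups of part (a). Replace the entry state by a complete binary tree with between $n/2$ and $n$ leaves, in which the actions $\pm1$ descend deterministically. The total number of states is at most $6n+5\le S$. The depth is at most $H$, so $\Gamma$ decreases by a factor of at most 4.

Let $\mathcal B$ be the set of leaf-action pairs, so $|\mathcal B|\ge SA/32\ge8$. Each $b\in\mathcal B$ acts as an entry row with its own vector $\theta_{j,b}$. Put $q_{j,b}=\|\theta_{j,b}\|_1/n$. Let $p_j(b)$ be the weighted probability that the policy exits through $b$ under code $j$, so that $\sum_bp_j(b)\le1$. The calculation that led to (11) now gives
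$$\sup J-J(\pi)\ge\frac{\Gamma x}8\cdot\frac1M\sum_j\Big(\max_bq_{j,b}-\sum_bp_j(b)\,q_{j,b}\Big). \tag{12}$$

**The prior.** For every even $\ell\ge2$, there are probability measures $\nu_0,\nu_1$ on $[-1,1]$ that have equal moments up to order $\ell$ and satisfy
$$\int|t|\,d\nu_1-\int|t|\,d\nu_0\ge c_1/\ell$$
for a numerical constant $c_1>0$ (Cai & Low, 2011, Lemma 1). Take $\ell$ to be a large multiple of $\ln S$, and set
$$N_1=\frac{8KSAT}M,\qquad N_0=\Big\lceil\frac{8N_1}{|\mathcal B|}\Big\rceil\lesssim\frac{KT}M,\qquad\vartheta=\min\Big\{\frac x2,\sqrt{\frac{nH}{N_0}}\Big\}.$$
For each $j$, choose $b_j\in\mathcal B$ uniformly and independently. Draw the coordinates of $\theta_{j,b}/\vartheta$ independently, from $\nu_1$ if $b=b_j$ and from $\nu_0$ otherwise.

**Few samples reveal little.** After multiplying $o$ by $\chi$, all samples from row $b$ in group $j$ have the same law. We may thus regard them as read from one stack. Compare the laws of its first $N_0$ entries under $\nu_0$ and $\nu_1$.

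Condition on which entries exit, and on their indices $i$. This information has the same law under both priors. The number $n_i$ of exits with index $i$ is $\operatorname{Bin}(N_0,1/(nH))$. The signs at different indices are independent. Those at index $i$ have density $\int\prod_{l\le n_i}(1+\vartheta to_l)\,d\nu(t)$ with respect to the uniform law.

By Parseval's identity and moment matching, the squared $L^2$ distance between the two densities is at most $4\sum_{l>\ell}\binom{n_i}l\vartheta^{2l}$. Moreover, $\mathbb E\binom{n_i}l\vartheta^{2l}\le1/l!$. The total variation distance between the two stack prefixes is therefore at most
$$n\Big(\sum_{l>\ell}\frac1{l!}\Big)^{1/2}\le\frac18 .$$

**The useful row is often missed.** Fix $j$. Draw $\hat b_j$ from the weights $p_j$ of the output policy, assigning any missing mass to a dummy value. Let $\mathbb P_0$ be the law under which every row of group $j$ is drawn from $\nu_0$.

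For $b\in\mathcal B$, stop the learner just before it exceeds $N_1$ queries to group $j$, or $N_0$ queries to the stack $(j,b)$. Let $\mathcal F_b$ be the event that it either finishes with $\hat b_j=b$, or is stopped by the stack limit alone. Within $N_1$ queries, at most $N_1/N_0$ stacks can exceed their limit. So the average of $\mathbb P_0(\mathcal F_b)$ over $b$ is at most
$$\frac1{|\mathcal B|}+\frac{N_1}{N_0|\mathcal B|}\le\frac14 .$$
The stopped run reads at most $N_0$ entries of the stack $(j,b)$. Hence $\mathbb P(\mathcal F_b\mid b_j=b)\le\mathbb P_0(\mathcal F_b)+\frac18$. Finally, at most $M/8$ groups receive more than $N_1$ queries. Together these bounds give
$$\frac1M\sum_j\mathbb P(\hat b_j=b_j)\le\frac14+\frac18+\frac18=\frac12 .$$

Since $S\ge C\ln^3(SA)$, Hoeffding's inequality shows that, for each $j$, with probability at least $3/4$,
$$q_{j,b_j}\ge\max_{b\ne b_j}q_{j,b}+\frac{c_1\vartheta}{2\ell}.$$
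The expectation of (12) is therefore at least
$$\frac{\Gamma x}8\cdot\frac14\cdot\frac{c_1\vartheta}{2\ell}\ge\frac{c^d\,\psi_m}{\ln S}.\qquad∎$$

## G Proof of Theorem 3

**Lower bound.** The maximum defining $\psi_{\rm new}$ is attained at some $m\le d$. For this $m$, use the environments of Appendix F with $\theta=0$. Under $\mu$, the code $j$ is uniform on $M_0$ codes. Given $j$, the sign $\chi\in\{\pm1\}$ has mean $\vartheta_j$. Draw the $\vartheta_j$ independently and uniformly from $\{\pm\vartheta\}$, where $\vartheta=\frac13\min\{1,\sqrt{M_0/K}\}$.

Put $\bar a_j=\frac1{2n}\sum_{i,o,a}a\,p_j(a\mid i,o)\in[-1,1]$. By (10),
$$\sup J_\mu-J_\mu(\pi)\ge\frac{\Gamma x}{4M_0}\sum_j(\vartheta-\vartheta_j\bar a_j).$$
Reveal $(j,\chi)$ for every training agent, which determines its kernel. Flipping one $\vartheta_j$ changes the law of this information by squared Hellinger distance at most $2K\vartheta^2/M_0\le2/9$. The expected error is therefore at least $\Gamma x\vartheta/8\ge c^d\psi_{\rm new}$.

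**Upper bound.** Use only $\lceil H/x^2\rceil$ samples per pair, and let $\hat\pi$ be the estimator of Appendix E. Then $u\le x/\sqrt K$, which gives $\psi\le2\psi_{\rm new}$. If $x>1/(2B)$, the claim is trivial, because $\psi_{\rm new}\ge x^{d+1}$. So assume $x\le1/(2B)$.

In Cases 2 and 3 of Appendix E, with probability $1-O(u)$, the policy $\hat\pi$ is $O(\sqrt L\,x)$-optimal for $\bar P$ after every history. In Case 3 this follows from Lemma 3 and the choice of $\eta$. Let $P_\mu=\mathbb E_\mu P$. Its rows are within $\kappa$ of those of $\bar P$, so Lemma 3 gives $\hat\pi\in\Pi(P_\mu,Bx)$. By Lemmas 3 and 4, this class also contains a maximizer of $J_\mu$. Hence
$$\sup J_\mu-J_\mu(\hat\pi)\le\sup J-J(\hat\pi)+2\sup_{\Pi(P_\mu,Bx)}|J-J_\mu| .$$
Theorem 1 bounds the expectation of the first difference on the right.

For the last term, expand $J$ and $J_\mu$ by Lemma 3 with reference $P_\mu$. Write $\Delta=P-P_\mu$. We have $|g_P|\le f:=\operatorname{gap}+\kappa$, and $\|f\|_G\le2Bx$ on the class. The orders $m\ge d$ contribute at most $CB5^dx^{d+1}\le CB5^d\psi_{\rm new}$.

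For $m<d$, apply Bernstein's inequality over the agents and a union bound over entries. With probability $1-u$, every entry of $U_m$ differs from its mean by at most
$$CL^2f(y)\Big(\frac{\|\Delta(z_1)\cdots\Delta(z_m)\|_{L^2(\mu)}}{\sqrt K}+\frac{\kappa^m}K\Big).$$
The function $|\Delta|$ has 2-size at most $x\sqrt S$, and the constant function $\kappa$ has 2-size at most $xS$. By Lemma 2, uniformly over the class, order $m$ contributes at most
$$CL^2\Lambda^mBx\Big(\frac{(x\sqrt S)^m}{\sqrt K}+\frac{(xS)^m}K\Big)\le B^{m+2}\,x^{m+1}\sqrt{\frac{S^m}K}\le B^{m+2}\,\psi_{\rm new},$$
where we used $S^m<K$. Summing over $m<d$ completes the proof. ∎
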